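\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\mx}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\CN}{\mathcal{CN}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Velocity Differences Set the High-SNR Training Overhead of the Underspread Many-Antenna Uplink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ single-antenna users who transmit to $N$ antennas over stationary band-limited Rayleigh fading whose realization nobody knows. The velocity of user $k$ confines its channel to a known temporal subspace of relative dimension $\beta_k$, the normalized Doppler bandwidth. We ask how much training overhead remains unavoidable at high signal-to-noise ratio, assuming $B=\sum_k\beta_k<1$. If $N(1-B)\ge K$, all users can transmit at once and user $j$ keeps $1-\sum_k(\beta_k-\beta_j)_+$ degrees of freedom (DoF). It pays only for the excess Doppler bandwidth of faster users. Under the same condition, we prove that the sum DoF is exactly $\sum_k(1-\sum_j(\beta_k-\beta_j)_+)_+$, even if the users cooperate. This equals $K-\sum_{j<k}|\beta_j-\beta_k|$ when every $\beta_k\le1/K$. We also find the smallest $N$ that attains this sum. For $N(1-B)\ge K$, we determine the entire DoF region when there are at most three users or at most two distinct speeds. In the remaining cases we determine it to within $B^2$ per user, and we identify exactly the weighted sum rates for which keeping all users active is optimal.
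\end{abstract}

\section{Introduction}
In the noncoherent uplink, a base station (BS) with $N$ antennas decodes $K$ single-antenna users from
\begin{align}\label{eq:model}
\mx y(t)=\sum_{k=1}^K\mx h_k(t)x_k(t)+\mx z(t)\in\mathbb C^N,\qquad t=1,\dots,T.
\end{align}
Here $x_k$ has average power at most $P$, and $\mx z(t)\sim\CN(0,\mx I)$ is white noise. Only the law of the channels $\mx h_k(t)$ is known. With known channels and $N\ge K$, the sum rate would grow as $K\log P$. The shortfall in this coefficient is the training overhead that no scheme can avoid.

The BS does have subspace prior information. The motion of user $k$ limits the spectrum of $\mx h_k(t)$ to a band whose width $\beta_k$ is proportional to its speed. Orthogonal training uses this fact by reserving a fraction $\beta_k$ of the symbols for the pilots of user $k$. It then attains at most $K(1-B)$ degrees of freedom (DoF), where $B=\sum_k\beta_k$.

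We show that, for $B<1$ and enough antennas, the true overhead has a different source. Suppose $\beta_j<\beta_k$, and let $a(t)$ have bandwidth $\beta_k-\beta_j$. Then
\begin{align}\label{eq:idea}
\mx h_jx_j+\mx h_kx_k=\mx h_j(x_j+ax_k)+(\mx h_k-a\mx h_j)x_k,
\end{align}
and $\mx h_k-a\mx h_j$ still has bandwidth $\beta_k$. The subspace prior therefore cannot separate $x_j$ from $x_j+ax_k$, however large the array is. This paper proves that, with enough antennas, this ambiguity alone determines the sum DoF.

\subsection{Prior Arts}
Our starting point is the work of Ardakani, Daei, Amini, Skoglund and Fodor \cite{source}, which extends weighted matrix completion \cite{eftekhari} to one weight per principal angle. Its application turns the individual velocities of mobile users into subspace priors, in order to reduce training overhead and improve spectral efficiency. Its guarantees are sufficient conditions for one convex program, so they leave open how far the overhead can be reduced. We study that question for the uplink data channel. We do not treat the downlink feedback loop of \cite{source}.

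For constant block fading, Zheng and Tse \cite{zheng} found the DoF of the multiple-input multiple-output (MIMO) channel, and Ngo, Yang and Guillaud \cite{ngo} found the two-user region. Fadel and Nosratinia \cite{fadel} studied multiple access with unequal block lengths. When the fading varies within a block, extra receive antennas can increase the DoF. This was shown by Morgenshtern et al.\ \cite{morg} for one transmit antenna, and by Koliander et al.\ \cite{kol} and Karzand and Zheng \cite{karzand} for several. These results keep the block length fixed as $P$ grows.

For stationary fading, the block length tends to infinity first. Regular fading gives only double-logarithmic growth \cite{lapmoser}. Band-limited fading gives $1-\beta$ DoF with one receive antenna under a peak constraint \cite{lap,koch}. Etkin and Tse \cite{etkin} proved the MIMO lower bound $m(1-m\beta)$, with $m=\min(K,N)$. The closest work on our model is that of Asyhari, Koch and Guill\'en i F\`abregas \cite{asyhari}. It gives a pilot-based achievable region for two users with a common Doppler spectrum.

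An algebraic form of \eqref{eq:idea} is known in blind identification, where a polynomial channel matrix with unequal column degrees is identifiable only up to a triangular polynomial factor \cite{abed}. That fact does not bound capacity, because users may shape their signals so as to shrink the ambiguity.

\subsection{Contributions and key differences with prior works}
All results concern the model of Section \ref{sec:back} with $B<1$.
\begin{enumerate}
\item \textbf{Exact overhead for unequal velocities:} we determine the largest sum DoF attainable with any array, and the exact number of antennas needed to attain it.
\item \textbf{Who pays the overhead:} for $N(1-B)\ge K$, we determine the DoF region for at most three users or at most two speeds. Otherwise we determine it to within $B^2$ per user.
\item \textbf{A converse for arbitrary codebooks:} Lemmas \ref{lem:ind} and \ref{lem:dep} show that signals of high entropy must create a large ambiguity.
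\end{enumerate}
The converse uses the duality bound on entropy, as in \cite{lapmoser}. The achievability proof borrows the use of B\'ezout's theorem and subharmonicity from \cite{kol}, and the zigzag matrices of \cite{zigzag}. Here all the resulting losses have to be linear in $T$.

\subsection{Outline}
Section \ref{sec:back} gives the definitions and Section \ref{sec:main} the main results. Section \ref{sec:app} expresses them in terms of velocities, and Section \ref{sec:num} evaluates examples. Section \ref{sec:conc} concludes. The proofs are in the appendices.

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, $a_+=\max(a,0)$ and $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$. Logarithms are natural, $h$ is differential entropy, and $\circ$ is the entrywise product. $\mx D(\mx u)$ is the diagonal matrix with diagonal $\mx u$. The input $\mx X\in\mathbb C^{K\times T}$ has rows $\mx x_k$, and $\mx X_{-j}$ omits row $j$. The output is $\mx Y\in\mathbb C^{N\times T}$.

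Put $L\triangleq T\log P$. Constants in $O(\cdot)$ do not depend on $T$, $P$ or the input law. A term is $o(L)$ if its ratio to $L$ vanishes when first $T\to\infty$ and then $P\to\infty$, uniformly over input laws. We use $o(1)$ in the same sense.

\section{Background}\label{sec:back}
The channels $\mx h_1,\dots,\mx h_K$ are independent, stationary, circularly symmetric Gaussian processes. Channels, noise and inputs are mutually independent, and
\begin{align}\label{eq:cov}
\E\,\mx h_k(t)\mx h_k(t')^H=\mx C_k\int_{-\beta_k/2}^{\beta_k/2}\phi_k(f)\,\ee(f(t-t'))\,{\rm d}f .
\end{align}
Each $\mx C_k$ is positive definite. Each $\phi_k$ is a probability density on its band, bounded below there by a positive constant. It may be unbounded above. Throughout,
\begin{align}\label{eq:under}
0<\beta_1\le\dots\le\beta_K,\qquad B\triangleq\sum_k\beta_k<1 .
\end{align}

\begin{defn}
A rate tuple is achievable if independent messages can be sent at those rates, without feedback, with vanishing average error probability. The power of each user, averaged over time and messages, is at most $P$. The sum capacity is $C(P)$. The DoF region $\mathcal D$ consists of the limits of $\mx r(P)/\log P$ as $P\to\infty$, over achievable tuples $\mx r(P)$.
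\end{defn}

\begin{defn}
The excess Doppler bandwidth of user $k$ over user $j$ is $\gamma_{jk}\triangleq(\beta_k-\beta_j)_+$. Put $\bs\gamma_j=(\gamma_{jk})_{k\in[K]}$ and $\delta_k=\sum_j\gamma_{jk}$. For a set $S\subseteq[K]$ of active users, define $\mx d^S$ by
\begin{align}
d^S_j\triangleq1-\sum_{k\in S}\gamma_{jk}\quad(j\in S),\qquad d_j^S\triangleq0\quad(j\notin S).
\end{align}
We write $\mx d^*=\mx d^{[K]}$. Note that $d_j^*\ge1-B>0$.
\end{defn}

\section{Main results}\label{sec:main}
For integers $0\le m\le K$, let $D(m)=\sum_{k\le m}(1-\delta_k)$ and $B(m)=\sum_{k\le m}\beta_k$. Extend both to $[0,K]$ by linear interpolation, and set
\begin{align}
\psi(s)\triangleq\min\{D(s),\,N(1-B(s))\}.
\end{align}
The first theorem gives the sum DoF.

\begin{thm}\label{thm:sum}
Assume \eqref{eq:cov} and \eqref{eq:under}. Let $m_*$ be the number of users with $\delta_k<1$, and put
\begin{align}\label{eq:chi}
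\chi\triangleq D(m_*)=\sum_{k=1}^K\Big(1-\sum_{j=1}^K(\beta_k-\beta_j)_+\Big)_+ .
\end{align}
Then $\limsup_{P\to\infty}C(P)/\log P\le\chi$ for every $N$, and
\begin{align}\label{eq:iff}
\lim_{P\to\infty}\frac{C(P)}{\log P}=\chi\quad\text{if and only if}\quad N\big(1-B(m_*)\big)\ge\chi .
\end{align}
More generally, for every $N$,
\begin{align}\label{eq:sand}
\max_{m\in\{0,\dots,K\}}\psi(m)\le\liminf_{P\to\infty}\frac{C(P)}{\log P}\le\limsup_{P\to\infty}\frac{C(P)}{\log P}\le\max_{s\in[0,K]}\psi(s),
\end{align}
and the two ends differ by less than one. These statements remain true if the users encode jointly.
\end{thm}
Proof. See Appendix \ref{app:sum}.

\begin{rem}(Only differences matter)
If $\delta_K\le1$, for example if $\beta_K\le1/K$, then $\chi=K-\sum_{j<k}|\beta_j-\beta_k|$. The overhead $K-\chi$ is smaller than that of orthogonal training by $\sum_{j,k}\min(\beta_j,\beta_k)$. A user with $\delta_k>1$ costs the slower users more than it contributes, and $\chi$ is attained by silencing it.
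\end{rem}

The second theorem describes how the overhead is shared. Let $\mathcal D_{\rm in}$ be the set of nonnegative vectors that are dominated by a convex combination of the $\mx d^S$, $S\subseteq[K]$.

\begin{thm}\label{thm:reg}
Assume \eqref{eq:cov}, \eqref{eq:under} and $N(1-B)\ge K$. Then $\mathcal D_{\rm in}\subseteq\mathcal D$. Conversely, every $\mx d\in\mathcal D$ satisfies
\begin{align}
&d_j+\sum_k\gamma_{jk}d_k\le1\quad\text{for all }j,\label{eq:out1}\\
&\mx d\le\mx d^*+\sum_k\theta_k\big(\mx d^{[K]\setminus\{k\}}-\mx d^*\big)\quad\text{for some }\theta_1,\dots,\theta_K\ge0.\label{eq:out2}
\end{align}
Consequently:
\begin{enumerate}
\item[(a)] $\mathcal D=\mathcal D_{\rm in}$ if $K\le3$, or if the $\beta_k$ take at most two distinct values.
\item[(b)] For weights $\bs\lambda\ge0$, the point $\mx d^*$ maximizes $\sum_k\lambda_kd_k$ over $\mathcal D$ if and only if
\begin{align}\label{eq:wt}
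\lambda_kd_k^*\ge\sum_j\lambda_j\gamma_{jk}\quad\text{for all }k .
\end{align}
\item[(c)] For every $\mx d\in\mathcal D$, the vector with entries $(d_j-B^2)_+$ lies in $\mathcal D_{\rm in}$.
\end{enumerate}
\end{thm}
Proof. See Appendix \ref{app:reg}.

\begin{rem}(Range of the converse)
The bounds \eqref{eq:out1} and \eqref{eq:out2} hold for every $N$. Condition \eqref{eq:wt} holds whenever $\delta_K\max_k\lambda_k\le(1-B)\min_k\lambda_k$. For slow fading this covers all but very unbalanced weights.
\end{rem}

\begin{rem}(What remains open)
We do not prove $\mathcal D=\mathcal D_{\rm in}$ when there are four or more users with three or more distinct speeds. Below the antenna threshold in \eqref{eq:iff}, the two ends of \eqref{eq:sand} need not agree.
\end{rem}

\subsection{Uniform Velocities}
If all $\beta_k$ equal $\beta$, then every $\gamma_{jk}$ vanishes, and Theorem \ref{thm:reg} gives $\mathcal D=[0,1]^K$ for $N(1-K\beta)\ge K$. This agrees with the long-block behavior in \cite{kol,karzand}. A model with one common Doppler spectrum therefore misses the overhead that survives in a large array.

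\section{Application in Massive MIMO communications}\label{sec:app}
Consider isotropic scattering around a uniform linear array with spacing $d_{\rm a}$, at wavelength $\lambda_{\rm c}$ and symbol period $T_{\rm s}$. As in \cite[Section IV]{source}, a user of speed $\nu_k$ has the correlation
\begin{align}
J_0\Big(\frac{2\pi\nu_kT_{\rm s}}{\lambda_{\rm c}}(t-t')\Big)\,J_0\Big(\frac{2\pi d_{\rm a}}{\lambda_{\rm c}}(p-q)\Big)
\end{align}
between antennas $p,q$ and times $t,t'$, where $J_0$ is the Bessel function. We take the channels to be Gaussian and independent across users.

The temporal factor has bandwidth $\beta_k=2\nu_kT_{\rm s}/\lambda_{\rm c}$ and density $\pi^{-1}(\beta_k^2/4-f^2)^{-1/2}\ge2/(\pi\beta_k)$. The spatial factor is the Toeplitz matrix of a measure with infinite support, so it is positive definite. Hence \eqref{eq:cov} holds. If \eqref{eq:under} holds, $\delta_K\le1$ and $N(1-B)\ge K$, the overhead is exactly
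\begin{align}
K-\chi=\frac{2T_{\rm s}}{\lambda_{\rm c}}\sum_{j<k}|\nu_j-\nu_k| .
\end{align}
In this regime, a scheduler gains by grouping users of similar speed, even when all of them are fast.

\section{Numerical Examples}\label{sec:num}
The table evaluates Theorem \ref{thm:sum} for three users. The entries are computed from the formulas.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$(\beta_1,\beta_2,\beta_3)$ & $K(1-B)$ & $\chi$ & $\mx d^*$ & least $N$ attaining $\chi$\\
\midrule
$(0.01,0.05,0.20)$ & $2.22$ & $2.62$ & $(0.77,0.85,1)$ & $4$\\
$(0.16,0.18,0.20)$ & $1.38$ & $2.92$ & $(0.94,0.98,1)$ & $7$\\
$(0.20,0.20,0.20)$ & $1.20$ & $3$ & $(1,1,1)$ & $8$\\
\bottomrule
\end{tabular}
\end{center}
With eight antennas, speeding up the two slow users increases the sum DoF, whereas orthogonal training predicts a decrease. For the first row and $N\ge5$, the region $\mathcal D$ consists of the $\mx d\ge0$ with
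\begin{align*}
&d_3\le1,\qquad d_2+0.15d_3\le1,\qquad d_1+0.04d_2+0.19d_3\le1,\\
&0.85d_1+0.04d_2+0.1675d_3\le0.856 .
\end{align*}

\section{Conclusion}\label{sec:conc}
For band-limited Rayleigh fading with $B<1$ and enough antennas, we determined the high-SNR training overhead as a function of the users' velocities. It depends only on their differences. The results rely on strict band limitation and use random coding. Efficient receivers, finite-SNR bounds and the remaining cases of the region are left open.

\appendices
\section{Required Lemmas and Backgrounds}
For $0\le b\le1$, let $\mx R_b$ be the $T\times T$ matrix with entries $\int_{-b/2}^{b/2}\ee(f(t-t'))\,{\rm d}f$. Let $\bs\Sigma_k$ be the Toeplitz matrix of $\phi_k$. Then $\bs\Sigma_k\succeq c\mx R_{\beta_k}$ for a constant $c>0$, and $\mx R_b\succ0$ for $b>0$. For a random $\mx U\in\mathbb C^{K\times T}$ and $\mx b\in[0,1]^K$, define
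\begin{align}
F_{\mx U}(\mx b)\triangleq\E\log\det\Big(\mx I+\sum_k\mx D(\mx u_k)\mx R_{b_k}\mx D(\mx u_k)^H\Big).
\end{align}
This function is nondecreasing in each $b_k$.

\subsection{The Ambiguity}
Let $\mx X$ be any input with $\E\|\mx X\|_F^2\le KPT$. Draw $\mx a_{jk}\sim\CN(0,\mx R_{\gamma_{jk}})$ for $j<k$, and a matrix $\mx W$ of $\CN(0,1)$ entries. These are independent of each other and of everything else. Define $\mx X'$ by
\begin{align}\label{eq:xp}
x_j'(t)\triangleq x_j(t)+\sum_{k>j}a_{jk}(t)x_k(t)+w_j(t).
\end{align}
Given $\mx X$, the rows of $\mx X'$ are independent Gaussian vectors, and
\begin{align}\label{eq:hc}
h(\mx x_j'|\mx X)=F_{\mx X}(\bs\gamma_j)+T\log\pi e .
\end{align}

\begin{lem}\label{lem:amb}
(a) For $J\subseteq[K]$, let $\mx X^J$ have rows $\mx x'_j$ for $j\in J$ and $\mx x_j$ otherwise. Then $I(\mx X;\mx Y|\mx X^J)=O(T)$.

(b) If $b_k=(\beta_k-b_0)_+$ for some $b_0\ge0$, then $F_{\mx X'}(\mx b)$ and $F_{\mx X+\mx W}(\mx b)$ are at most $F_{\mx X}(\mx b)+O(T)$.
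\end{lem}
Proof. See Appendix \ref{app:amb}.

\subsection{Entropy and Determinants}
Call $\mx U$ a \emph{noisy signal} if it is the sum of a random matrix and independent white $\CN(0,1)$ noise, with $\E\|\mx U\|_F^2=O(PT)$. Both $\mx X'$ and $\mx X+\mx W$ are noisy signals. Each row of a noisy signal has entropy at most $L+O(T)$. Any set of its entries has nonnegative entropy given any disjoint set.

\begin{lem}\label{lem:ind}
If $\mx U$ is a noisy signal with independent rows and $\sum_kb_k\le1$, then
\[F_{\mx U}(\mx b)\ge\sum_kb_k\,h(\mx u_k)-o(L).\]
\end{lem}

\begin{lem}\label{lem:dep}
Let $\mx U$ be any noisy signal. Let $0\le b_1\le\dots\le b_K$ with $\sum_kb_k\le1$, and put $\tau_k=\sum_l(b_l-b_k)_+$. Suppose that real numbers $\theta_1,\dots,\theta_K$ satisfy
\begin{align}\label{eq:hyp}
h(\mx u_k,\dots,\mx u_K)\ge L\sum_{l\ge k}\big[1-(1-\tau_l)\theta_l\big]\quad\text{whenever }b_k>0 .
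\end{align}
Then $F_{\mx U}(\mx b)\ge L\sum_kb_k(1-\theta_k)-o(L)$.
\end{lem}
Proof. See Appendix \ref{app:ent} for both lemmas.

\subsection{Gaussian Inputs}
\begin{lem}\label{lem:ach}
Let the users in $S$ send independent $\CN(0,P)$ symbols while the others are silent. Then
\[I(\mx X;\mx Y)\ge L\min\Big\{\sum_jd_j^S,\ N\Big(1-\sum_{k\in S}\beta_k\Big)\Big\}-o(L).\]
\end{lem}
Proof. See Appendix \ref{app:ach}.

For these inputs and any fixed $T$, a rate tuple supported on $S$ is achievable with power $2P$ if
\begin{align}\label{eq:code}
T\sum_{j\in J}r_j<I(\mx X_J;\mx Y|\mx X_{S\setminus J})\quad\text{for all nonempty }J\subseteq S .
\end{align}
This is the usual threshold decoding argument. Draw Gaussian codewords spanning many blocks of length $T$. For each $J$, compare the sum of the single-block information densities with a threshold between the two sides of \eqref{eq:code}, multiplied by the number of blocks. Gaussian processes with spectral densities are mixing, so the true messages pass by the ergodic theorem. If exactly the messages in $J$ are wrong, their codewords are independent across blocks and of everything else. The exponential of the sum then has mean one, and Markov's inequality with a union bound completes the argument. The factor $2$ in the power does not affect the DoF.

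\section{Proof of Theorem \ref{thm:sum}}\label{app:sum}
For $S=[m]$ we have $\sum_jd_j^S=D(m)$. The largest sum rate allowed by \eqref{eq:code} is $I(\mx X;\mx Y)/T$. Lemma \ref{lem:ach} therefore gives the lower bound in \eqref{eq:sand}.

For the upper bound, let $\mx X$ have an arbitrary joint law within the power constraint. Put $s=\min\{h(\mx X')/L,K\}>0$ and $l=\lceil s\rceil$. Let $\mx b$ be $\bs\beta$ or one of the $\bs\gamma_j$.

Apply Lemma \ref{lem:dep} to $\mx X'$ and the clipped vector $(\min(b_k,b_l))_k$. Take $\theta_K=K-s+o(1)$ and all other $\theta_k=0$. Condition \eqref{eq:hyp} holds because $\tau_K=0$ and each row has entropy at most $L+O(T)$. With monotonicity and Lemma \ref{lem:amb}(b), we obtain
\begin{align}\label{eq:clip}
F_{\mx X}(\mx b)\ge L\Big[\sum_{k<l}b_k+(s-l+1)b_l\Big]-o(L).
\end{align}
By Lemma \ref{lem:amb}(a) with $J=[K]$, and by \eqref{eq:hc} and \eqref{eq:clip},
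\begin{align*}
I(\mx X;\mx Y)\le I(\mx X;\mx X')+O(T)=h(\mx X')-\sum_jF_{\mx X}(\bs\gamma_j)+O(T)\le D(s)L+o(L).
\end{align*}
Also $h(\mx Y)\le NL+O(T)$ and $h(\mx Y|\mx X)\ge NF_{\mx X}(\bs\beta)-O(T)$. Hence \eqref{eq:clip} gives
\[I(\mx X;\mx Y)\le N(1-B(s))L+o(L).\]
Fano's inequality now proves \eqref{eq:sand}.

The function $D$ has slope at most one and $B(\cdot)$ is increasing, so $\psi(s)-\psi(\lfloor s\rfloor)<1$. Since $\delta_k$ is nondecreasing, $D(s)\le\chi$, with strict inequality for $s<m_*$. If $N(1-B(m_*))\ge\chi$, then $\psi(m_*)=\chi$. Otherwise the continuous function $\psi$ is below $\chi$ on all of $[0,K]$. This proves \eqref{eq:iff}. \qed

\section{Proof of Theorem \ref{thm:reg}}\label{app:reg}
\subsection{Outer Bounds}
Now the rows of $\mx X$ are independent. Put $I_j=I(\mx x_j;\mx Y|\mx X_{-j})$. By Fano's inequality, it suffices to bound the limit points of $(I_j/L)_j$. Lemma \ref{lem:amb}(a) with $J=\{j\}$, and \eqref{eq:hc}, give
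\begin{align}\label{eq:Ij}
I_j\le I(\mx x_j;\mx x_j'|\mx X_{-j})+O(T)\le h(\mx x_j'|\mx x'_{j+1},\dots,\mx x'_K)-F_{\mx X}(\bs\gamma_j)+O(T).
\end{align}
The second step uses that $\mx x'_{j+1},\dots,\mx x'_K$ are independent of $\mx x_j'$ given $\mx X_{-j}$.

The first inequality in \eqref{eq:Ij} and data processing give $I_k\le h(\mx x_k+\mx w_k)+O(T)$. Lemmas \ref{lem:amb}(b) and \ref{lem:ind}, inserted in \eqref{eq:Ij}, give
\begin{align}\label{eq:Ij2}
I_j\le L-\sum_k\gamma_{jk}\,h(\mx x_k+\mx w_k)+o(L).
\end{align}
These two bounds imply \eqref{eq:out1}.

Next define $\theta_j$ by $h(\mx x_j'|\mx x'_{j+1},\dots,\mx x'_K)=(1-d_j^*\theta_j)L$. Then $-o(1)\le\theta_j\le1/d_j^*$. For $\mx b=\bs\gamma_j$, we have $1-\tau_l=d_l^*$ whenever $b_l>0$. So \eqref{eq:hyp} holds for $\mx X'$ by the chain rule. Lemmas \ref{lem:amb}(b) and \ref{lem:dep}, inserted in \eqref{eq:Ij}, give
\[
\frac{I_j}{L}\le1-d_j^*\theta_j-\sum_k\gamma_{jk}(1-\theta_k)+o(1)=d_j^*-d_j^*\theta_j+\sum_k\gamma_{jk}\theta_k+o(1).
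\]
Along a subsequence on which $\bs\theta$ converges, this is \eqref{eq:out2}.

\subsection{Inner Bound}
Use the inputs of Lemma \ref{lem:ach}. Since $N(1-B)\ge K$, that lemma gives $I(\mx X;\mx Y)\ge L\sum_jd_j^S-o(L)$. For these inputs, \eqref{eq:Ij2} gives $I_j\le d_j^SL+o(L)$ for $j\in S$. By independence,
\[
I(\mx X_J;\mx Y|\mx X_{S\setminus J})\ge I(\mx X;\mx Y)-\sum_{j\in S\setminus J}I_j\ge L\sum_{j\in J}d_j^S-o(L).
\]
Thus $\mx d^S\in\mathcal D$ by \eqref{eq:code}. Time sharing gives $\mathcal D_{\rm in}\subseteq\mathcal D$.

\subsection{Consequences}
Condition \eqref{eq:wt} says that $\bs\lambda^T\mx d^{[K]\setminus\{k\}}\le\bs\lambda^T\mx d^*$ for all $k$. It is necessary by the inner bound and sufficient by \eqref{eq:out2}. This proves (b).

For (c), put $\alpha_k=d_k/(1-\sum_l\gamma_{kl}d_l)$. By \eqref{eq:out1}, $0\le\alpha_k\le1$ and $0\le\alpha_k-d_k\le B$. Let $S$ contain each $k$ independently with probability $\alpha_k$. Then
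\begin{align}\label{eq:round}
\E\,d_j^S=\alpha_j\Big(1-\sum_k\gamma_{jk}\alpha_k\Big)=d_j-\alpha_j\sum_k\gamma_{jk}(\alpha_k-d_k)\ge d_j-B^2 .
\end{align}

For (a), suppose first that there are at most two speeds. If $\gamma_{jk}>0$, then user $k$ has the top speed, so $\alpha_k=d_k$. Hence \eqref{eq:round} gives $\E\,\mx d^S=\mx d$. This includes $K\le2$.

Now let $K=3$ and $\mx d\in\mathcal D$. If $d_2+d_3\le1$, give the sets $\{1\},\{1,2\},\{1,3\}$ the weights $1-d_2-d_3$, $d_2$, $d_3$. The resulting point dominates $\mx d$ by \eqref{eq:out1}.

Otherwise, \eqref{eq:out1} places $(d_2,d_3)$ in the triangle with vertices $(1,0)$, $(0,1)$ and $(d_2^*,1)$. So some convex combination $\mx d'$ of $\mx d^{\{1,2\}}$, $\mx d^{\{1,3\}}$ and $\mx d^*$ agrees with $\mx d$ in the last two coordinates. Take
\[\lambda_1=1,\qquad\lambda_2=\gamma_{12}/d_2^*,\qquad\lambda_3=\gamma_{13}+\lambda_2\gamma_{23}.\]
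Then \eqref{eq:wt} holds, with equality for $k=2,3$. By (b), $\bs\lambda^T\mx d\le\bs\lambda^T\mx d^*=\bs\lambda^T\mx d'$, so $d_1\le d_1'$. \qed

\section{Proof of Lemma \ref{lem:amb}}\label{app:amb}
The entrywise product of Toeplitz matrices convolves their spectra. For $j<k$, and $\mx b$ as in part (b), this gives
\begin{align}\label{eq:had}
\bs\Sigma_j\circ\mx R_{\gamma_{jk}}\preceq\mx R_{\beta_k}\preceq c^{-1}\bs\Sigma_k,\qquad
\mx R_{b_j}\circ\mx R_{\gamma_{jk}}\preceq\mx R_{b_k}.
\end{align}
In the last relation, either $b_j=0$ or $b_j+\gamma_{jk}=b_k$. For any $\mx R\succeq0$ with diagonal entries at most one,
\begin{align}\label{eq:avg}
\E\big[\mx D(\mx x_j')\mx R\mx D(\mx x_j')^H\,\big|\,\mx X\big]\preceq\mx I+\mx D(\mx x_j)\mx R\mx D(\mx x_j)^H+\sum_{k>j}\mx D(\mx x_k)(\mx R\circ\mx R_{\gamma_{jk}})\mx D(\mx x_k)^H .
\end{align}
Part (b) for $\mx X'$ follows from \eqref{eq:had}, \eqref{eq:avg} and the concavity of $\log\det$. For $\mx X+\mx W$, omit the last sum.

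For part (a), put $\mx M(\mx X)=\mx I+\sum_k\mx D(\mx x_k)\bs\Sigma_k\mx D(\mx x_k)^H$. The same argument gives
\begin{align}\label{eq:M}
\E\log\det\mx M(\mx X^J)\le\E\log\det\mx M(\mx X)+O(T).
\end{align}
Since $\mx C_k\succ0$, we also have $h(\mx Y|\mx X)=N\,\E\log\det\mx M(\mx X)+O(T)$.

Write $\mx x^J(t)=(\mx I+\mx A(t))\mx x(t)+\mx w^J(t)$, where $\mx A(t)$ is strictly upper triangular. With $\mx H=[\mx h_1,\dots,\mx h_K]$,
\[
\mx y(t)=\mx H'(t)\mx x^J(t)+\mx z'(t),\qquad\mx H'=\mx H\sum_{i<K}(-\mx A)^i,\qquad\mx z'=\mx z-\mx H'\mx w^J .
\]
Each entry of $\mx z'$ has variance $O(1)$. The $(n,k)$ entry of $\mx H'$ is a signed sum of products $h_{nj_1}a_{j_1j_2}\cdots a_{j_{i-1}j_i}$, over chains $j_1<\dots<j_i=k$. The factors in each product are independent. Iterating \eqref{eq:had} shows that this entry, viewed as a vector $\mx h'_{nk}\in\mathbb C^T$, satisfies $\E\,\mx h'_{nk}\mx h_{nk}'^H\preceq O(1)\bs\Sigma_k$.

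The output of antenna $n$ is $\mx y_n=\sum_k\mx D(\mx x_k^J)\mx h'_{nk}+\mx z_n'$. The minimum-norm formula gives, for every realization,
\[
\mx y_n^H\mx M(\mx X^J)^{-1}\mx y_n\le\|\mx z_n'\|^2+\sum_k\mx h_{nk}'^H\bs\Sigma_k^{-1}\mx h'_{nk}.
\]
The right side has mean $O(T)$. Bounding entropy by cross-entropy with $\CN(0,\mx M(\mx X^J))$ yields
\[h(\mx Y|\mx X^J)\le N\,\E\log\det\mx M(\mx X^J)+O(T).\]
Subtract $h(\mx Y|\mx X,\mx X^J)=h(\mx Y|\mx X)$ and use \eqref{eq:M}. \qed

\section{Proof of Lemmas \ref{lem:ind} and \ref{lem:dep}}\label{app:ent}
Discard the rows with $b_k=0$. Introduce independent vectors $\mx g_k\sim\CN(0,\mx R_{b_k})$ and $\bs\zeta\sim\CN(0,\mx I)$, independent of $\mx U$, and put
\[v(t)=\sum_kg_k(t)u_k(t)+\zeta(t).\]
Write $\bar h$ for entropy conditioned on $\mx U$. Then $\bar h(\mx v)=F_{\mx U}(\mx b)+O(T)$. Deleting a sample $v(t)$ from a list of samples of $\mx v$ and the $\mx g_k$ cannot increase $\bar h$, because of $\zeta(t)$. Both proofs gradually replace samples of $\mx v$ by samples of the $\mx g_k$.

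Fix a large integer $Q$. A \emph{class} is a residue class modulo $Q$ in $[T]$. We use two facts.

\emph{Fact 1.} If $\mathcal S$ is a union of $q\le Qb_k$ classes, then $h(\mx g_k(\mathcal S))\ge-O_Q(T)$.

To see this, split a vector $\mx p$ supported on $\mathcal S$ into its parts $\mx p_\rho$ on the classes $\rho$. Its Fourier transform satisfies $\hat p(f+i/Q)=\sum_\rho\ee(-i\rho/Q)\hat p_\rho(f)$ for $0\le i<q$. This Vandermonde system is invertible. Integrating over the first $1/Q$ of the band gives $\mx p^H\mx R_{b_k}\mx p\ge c_Q\|\mx p\|^2$ with $c_Q>0$.

\emph{Fact 2.} Let $\mx u\in\mathbb C^n$ be random, and let $\bs\mu$ and $\mx K\succ0$ be functions of side information $\mathcal G$. With $\epsilon=1/\log P$,
\begin{align}\label{eq:dual}
h(\mx u|\mathcal G)\le(n+\epsilon)\,\E\log\big(1+(\mx u-\bs\mu)^H\mx K(\mx u-\bs\mu)\big)-\E\log\det\mx K+\log(\pi^n/\epsilon).
\end{align}
This is the cross-entropy bound, since $\int_{\mathbb C^n}(1+\|\mx u\|^2)^{-n-\epsilon}\,{\rm d}\mx u\le\pi^n/\epsilon$.

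\subsection{Proof of Lemma \ref{lem:ind}}
Choose disjoint sets $\mathcal S_k$, each a union of $\lfloor Qb_k\rfloor$ classes. Start from the samples of $\mx v$ on $\bigcup_k\mathcal S_k$. In decreasing order of time, replace $v(t)$ by $g_k(t)$, where $t\in\mathcal S_k$.

At such a step, let $\mx K$ be the covariance of $(g_l(t))_l$ given $\mx U$ and the other members of the list. It depends on $\mx U$ only before time $t$, and $0<K_{kk}\le1$. Completing the square in $u_k(t)$, the conditional variance of $v(t)$ is
\[
1+\mx u(t)^T\mx K\overline{\mx u(t)}\ge K_{kk}\big(1+|u_k(t)-\mu|^2\big).
\]
Here $\mu$ depends only on the past of $\mx u_k$ and on the other rows. So the replacement lowers $\bar h$ by at least $\E\log(1+|u_k(t)-\mu|^2)$. By \eqref{eq:dual} and the independence of the rows, this is at least
\[
\frac{h(u_k(t)|u_k(1),\dots,u_k(t-1))-\log(\pi/\epsilon)}{1+\epsilon}.
\]
The final list has entropy at least $-O_Q(T)$ by Fact 1. Sum over the steps, and average over the $Q$ cyclic shifts of the classes. The chain rule gives
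\[
F_{\mx U}(\mx b)\ge\sum_k\frac{\lfloor Qb_k\rfloor}{Q}\,\frac{h(\mx u_k)}{1+\epsilon}-O_Q(T\log\log P).
\]
Since $Q$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:dep}}
Put $A_k=\{k,\dots,K\}$, $n_k=|A_k|$, $b_0=0$ and $\tau_0=\sum_kb_k$. Then $\tau_K=0$ and
\[\tau_{k-1}-\tau_k=n_k(b_k-b_{k-1}).\]
Let $\mx v^k$ be defined like $\mx v$, using only the users in $A_k$.

\emph{Step 1: replacing one class.} Write $A=A_k$ and $n=n_k$. Let $\mathcal S$ be a union of classes and let $\mathcal C$ be another class. Let $V$ consist of $\mx v^k(\mathcal S)$ and some samples of $\mx g_A$ outside $\mathcal S\cup\mathcal C$. We claim that
\begin{align}\label{eq:step}
\bar h(V,\mx v^k(\mathcal C))\ge{}&\frac1nh\big(\mx U_A(\mathcal C)|\mx U_A(\mathcal S)\big)+\Big(1-\frac1n\Big)\bar h(V)\nonumber\\
&+\frac1n\bar h(V,\mx g_A(\mathcal C))-O(T\log\log P).
\end{align}
For $t\in\mathcal C$, let $\mx K_t$ be the covariance of $\mx g_A(t)$ given $\mx U$, $V$ and the earlier samples of $\mx v^k(\mathcal C)$. It depends on $\mx U_A$ only on $\mathcal S$ and at earlier times in $\mathcal C$, and $0\prec\mx K_t\preceq\mx I$. The corresponding conditional variance of $v^k(t)$ is $1+\mx u_A(t)^T\mx K_t\overline{\mx u_A(t)}$.

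Apply \eqref{eq:dual} with $\overline{\mx K}_t$ and sum over $t$. The terms proportional to $\epsilon$ total $O(T)$, by the power bound. Hence
\[
h\big(\mx U_A(\mathcal C)|\mx U_A(\mathcal S)\big)\le n\,\bar h(\mx v^k(\mathcal C)|V)-\sum_t\E\log\det\mx K_t+O(T\log\log P).
\]
Conditioning also on the earlier samples of $\mx g_A(\mathcal C)$ decreases $\mx K_t$. It makes the earlier samples of $\mx v^k(\mathcal C)$ irrelevant. Therefore $\sum_t\E\log\det(\pi e\mx K_t)\ge\bar h(\mx g_A(\mathcal C)|V)$, which proves \eqref{eq:step}.

\emph{Step 2: random replacement.} Fix a small $\varepsilon>0$. Order the classes as $\mathcal C_1,\dots,\mathcal C_Q$, and let $\mathcal S_p$ be the union of the first $p$. Put $p_k=\lfloor(1-\varepsilon)\tau_kQ\rfloor$. Start with the list $\mx v^1(\mathcal S_{p_0})$ and run phases $k=1,\dots,K$.

In phase $k$, take $q=p_{k-1},\dots,p_k+1$ in turn. Delete $\mx v^k(\mathcal C_q)$ and, with probability $1/n_k$, insert $\mx g_{A_k}(\mathcal C_q)$. Inequality \eqref{eq:step} bounds the expected drop in $\bar h$ from below.

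At the end of phase $k$, let $G_k$ be the listed samples of $\mx g_k$. Remove them, and change $\mx v^k$ to $\mx v^{k+1}$. This lowers $\bar h$ by at least $h(G_k)$, as one sees by conditioning the other members on all of $\mx g_k$.

The number of classes in $G_k$ has mean $(1-\varepsilon)Qb_k+O(1)$ and variance at most $Q$. With probability $1-O_\varepsilon(1/Q)$, it is at most $Qb_k-1$ for every $k$. If any user's count ever exceeds this value, we stop inserting and only delete. Then Fact 1 applies to every $G_k$, and each replacement step is performed with probability $1-O_\varepsilon(1/Q)$. Consequently,
\begin{align}\label{eq:path}
F_{\mx U}(\mx b)\ge\sum_k\frac{h(\mx U_{A_k}(\mathcal S_{p_{k-1}}))-h(\mx U_{A_k}(\mathcal S_{p_k}))}{n_k}-O_\varepsilon(L/Q)-O_Q(T\log\log P).
\end{align}

\emph{Step 3: averaging over the order.} Order the classes uniformly at random. By the power bound, one row on one class has entropy at most some $\Lambda=L/Q+o(L)$. Define
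\[
\Delta_k(p/Q)=\frac{n_kp\Lambda-\E_{\rm order}\,h(\mx U_{A_k}(\mathcal S_p))}{Q\Lambda},
\]
interpolate linearly, and put $\Delta_{K+1}=0$. Each $\Delta_k$ vanishes at zero and has slopes in $[0,K]$. It is convex, because conditioning reduces entropy and the order is exchangeable. Subadditivity gives $\Delta_k\ge\Delta_{k+1}$. By \eqref{eq:hyp},
\[\Delta_k(1)\le\sum_{l\ge k}(1-\tau_l)\theta_l+o(1).\]
Put $Z_k=\sum_{l\ge k}[\Delta_l(\tau_{l-1})-\Delta_l(\tau_l)]$ and $Z_{K+1}=0$. Averaging \eqref{eq:path} gives
\begin{align}\label{eq:Z}
\frac{F_{\mx U}(\mx b)}{L}\ge\tau_0-\sum_k\frac{Z_k-Z_{k+1}}{n_k}-O(\varepsilon)-O_\varepsilon(1/Q)-o(1).
\end{align}
Since $\Delta_l\ge\Delta_{l+1}$, telescoping gives $Z_{k+1}\le\Delta_k(\tau_k)$. Let $\omega_k=(\tau_{k-1}-\tau_k)/(1-\tau_k)\in[0,1]$. By convexity,
\[
Z_k\le Z_{k+1}+\omega_k\big(\Delta_k(1)-\Delta_k(\tau_k)\big)\le(1-\omega_k)Z_{k+1}+\omega_k\Delta_k(1).
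\]
Because $(1-\omega_k)\tau_k+\omega_k=\tau_{k-1}$, downward induction yields
\[Z_k\le Z_k^*+o(1),\qquad Z_k^*\triangleq\sum_{l\ge k}\theta_l(\tau_{k-1}-\tau_l).\]
The sum in \eqref{eq:Z} is a nonnegative combination of the $Z_k$, since $1/n_k$ increases with $k$. Up to $o(1)$, it is therefore at most
\[
\sum_k\frac{Z^*_k-Z^*_{k+1}}{n_k}=\sum_k(b_k-b_{k-1})\sum_{l\ge k}\theta_l=\sum_lb_l\theta_l .
\]
Let $Q\to\infty$ and then $\varepsilon\to0$. \qed

\section{Proof of Lemma \ref{lem:ach}}\label{app:ach}
Relabel the active users as $1,\dots,m$ in increasing order of bandwidth, and write $B_S$ for their total bandwidth. Put $x_k=\sqrt P\,\xi_k$. Subadditivity and concavity of $\log\det$ give
\begin{align}\label{eq:cond}
h(\mx Y|\mx X)\le N\sum_k\log\det(\mx I+P\bs\Sigma_k)+O(T)\le NB_SL+o(L).
\end{align}
The last step is Szeg\H{o}'s theorem \cite{szego}: $T^{-1}\log\det(\mx I+P\bs\Sigma_k)$ tends to $\int\log(1+P\phi_k)$, which is at most $\beta_k\log(1+P/\beta_k)$. It remains to bound $h(\mx Y)$ from below.

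\subsection{From Entropy to a Jacobian}
Let $\Phi:\mathbb C^p\to\mathbb C^q$ be polynomial of degree at most two, with Jacobian $\mx J$. Let $\bs\omega=(\mx g,\mx z)$ be standard complex Gaussian. We claim that
\begin{align}\label{eq:jac}
h(\Phi(\mx g)+\mx z)\ge\E\log\det(\mx I+\mx J\mx J^H)-(2p+3q)\log2 .
\end{align}
Let $\iota(\bs\omega)$ index a $q\times q$ minor $\mu_\iota$ of $[\mx J\ \mx I]$ with the largest modulus. By Cauchy--Binet, $|\mu_\iota|^2\ge2^{-p-q}\det(\mx I+\mx J\mx J^H)$.

Fix $\iota$ and the coordinates outside $\iota$. By B\'ezout's theorem, each output value has at most $2^q$ preimages with $\mu_\iota\ne0$. Let $\varrho$ be the output density and $\varphi\le1$ the standard Gaussian density on $\mathbb C^q$. Changing variables separately for each value of $\iota$ gives
\[
\E\big[\varrho(\Phi(\mx g)+\mx z)\,|\mu_\iota|^2/\varphi(\bs\omega_\iota)\big]\le2^{p+q}\,2^q .
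\]
Jensen's inequality proves \eqref{eq:jac}.

Our noiseless output is bilinear in $O(T)$ standard Gaussian variables. Therefore
\begin{align}\label{eq:hY}
h(\mx Y)&\ge\E\log\det\big(\mx I+P\bs\Psi(\mx H,\bs\xi)\big)-O(T),\\
\bs\Psi(\mx H,\bs\xi)&\triangleq\sum_k\mx D(\bs\xi_k)\bs\Sigma_k\mx D(\bs\xi_k)^H\otimes\mx C_k+{\rm blockdiag}_t\big(\mx H(t)\mx H(t)^H\big).\nonumber
\end{align}

\subsection{Reduction to a Finite Matrix}
Fix a large $Q$ and put $\ell_k=\lfloor Q\beta_k\rfloor-1$. By discarding fewer than $Q$ symbols, assume that $Q$ divides $T$. Choose disjoint intervals $\mathcal I_k\subset\mathbb Z_Q$ of length $\ell_k+1$, with union $\mathcal I$. Choose also vectors $\bs\eta_{k,0},\dots,\bs\eta_{k,\ell_k}\in\mathbb C^N$. Both choices are specified in the next subsection.

Let $f_k$ be the center of the band $\mathcal W_k=\bigcup_{i\in\mathcal I_k}[i/Q,(i+1)/Q)$. Define
\[
\mx h_k^0(t)=\sum_{l=0}^{\ell_k}\bs\eta_{k,l}\,\ee\big((l-\ell_k/2)t/Q\big),\qquad\xi_k^0(t)=\ee(f_kt).
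\]
Let $\mx a\sim\CN(0,\sigma^2\mx R_{1/Q})$. The spectrum of $a(t)\mx h_k^0(t)$ lies in the band of user $k$. So, for a small $\sigma>0$ independent of $T$ and $P$, the covariance of $(a\mx H^0,a\bs\xi^0)$ is dominated by that of $(\mx H,\bs\xi)$. Thus $(\mx H,\bs\xi)$ is distributed as $(a\mx H^0,a\bs\xi^0)$ plus an independent circularly symmetric Gaussian vector.

By Cauchy--Binet, $\det(\mx I+P\bs\Psi)$ is a sum of squared moduli of polynomials in $(\mx H,\bs\xi)$. Its logarithm is therefore subharmonic on every complex line. Averaging over the phase of the added vector shows that omitting this vector cannot increase the expectation in \eqref{eq:hY}.

Write $\bs\Psi^0=\bs\Psi(\mx H^0,\bs\xi^0)$ and $\mx D=\mx D(\mx a)\otimes\mx I$. Then $\bs\Psi(a\mx H^0,a\bs\xi^0)=\mx D\bs\Psi^0\mx D^H$, and
\[
\log\det(\mx I+P\mx D\bs\Psi^0\mx D^H)\ge\log\det(\mx I+P\bs\Psi^0)+N\sum_t\log\min(1,|a(t)|^2).
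\]
The last sum has mean $-O_Q(T)$. Moreover, for a constant $c'>0$,
\[\bs\Psi^0\succeq c'\big(\mx R_{\mathcal W}\otimes\mx I+{\rm blockdiag}_t(\mx H^0(t)\mx H^0(t)^H)\big),\]
where $\mx R_{\mathcal W}$ is the Toeplitz matrix of the indicator of $\mathcal W=\bigcup_k\mathcal W_k$.

Replace $\mx R_{\mathcal W}$ by the projection onto the discrete Fourier frequencies in $\mathcal W$. At lag $t$, both matrices have entries $O(1/(1+\min(|t|,T-|t|)))$, and their difference tends to zero for fixed $t$. So their squared Frobenius distance is $o(T)$, and so is their trace-norm distance. At fixed $P$, the log-determinant changes by $o(T)$.

The phases $\ee(-\ell_kt/(2Q))$ cancel in $\mx H^0\mx H^{0H}$. In the Fourier basis, the new matrix thus splits into $T/Q$ copies of $\bs\Pi_{\mathcal I}\otimes\mx I+\mathcal B\mathcal B^H$. Here $\bs\Pi_{\mathcal I}$ is the coordinate projection, and $\mathcal B$ is the cyclic convolution
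\[
(\mathcal B\mx v)(i)=\sum_{k=1}^m\sum_{l=0}^{\ell_k}\bs\eta_{k,l}\,v_k(i-l),\qquad i\in\mathbb Z_Q .
\]
Each copy has rank $N|\mathcal I|+\rho$, where $\rho$ is the rank of the rows of $\mathcal B$ with $i\notin\mathcal I$. Since $|\mathcal I|=QB_S+O(1)$, subtracting \eqref{eq:cond} gives
\begin{align}\label{eq:rho}
I(\mx X;\mx Y)\ge\frac{\rho-O(1)}{Q}L-o(L).
\end{align}

\subsection{The Rank Computation}
First consider one window. For integers $g,e_1,\dots,e_m\ge0$, let $\mathcal T$ map $(v_k(i))_{1-e_k\le i\le g}$ to
\[\Big(\sum_k\sum_{l=0}^{e_k}\bs\eta_{k,l}\,v_k(i-l)\Big)_{1\le i\le g}.\]
With $E=\sum_ke_k$, we claim that generic $\bs\eta$ gives
\begin{align}\label{eq:syl}
{\rm rank}\,\mathcal T\ge\min\{Ng,\ mg+E\}-N .
\end{align}
For $N\le m$, the taps $l=0$ already give rank $Ng$. Let $N>m$ and $g\ge1$, and suppose first that $E=(N-m)g$.

Let $\mx F(z)$ have columns $\sum_l\bs\eta_{k,l}z^l$. The left kernel of $\mathcal T$ corresponds to polynomial rows $\mx p(z)$ of degree below $g$ with $\mx p\mx F=0$. We choose $\mx F$ by the zigzag construction \cite{zigzag}.

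Sort the $N$ numbers $0$, $E$, $e_1+\dots+e_k$ for $0<k<m$, and $ig$ for $0<i<N-m$, as $0=\pi_1\le\dots\le\pi_N=E$. Let $1=s_0<\dots<s_m=N$ be the positions of the partial sums. Let $1=t_0<\dots<t_{N-m}=N$ be those of the multiples of $g$. Each interior position belongs to exactly one list. Set
\[
F_{nk}=z^{\pi_n-\pi_{s_{k-1}}}\quad(s_{k-1}\le n\le s_k),\qquad G_{in}=(-1)^nz^{\pi_{t_i}-\pi_n}\quad(t_{i-1}\le n\le t_i),
\]
with all other entries zero. Column $k$ of $\mx F$ has degree $e_k$. Both matrices have staircase form and hence full rank. A row of $\mx G$ and a column of $\mx F$ overlap in no position or in two consecutive positions, so $\mx G\mx F=0$.

Hence any $\mx p$ with $\mx p\mx F=0$ equals $\sum_ic_i\mx G_i$ with rational $c_i$. Putting $c_{N-m+1}=0$, we have $p_{t_i}=\pm(c_i+z^gc_{i+1})$. By downward induction, every $c_i$ is a polynomial. For the first nonzero $c_i$, the entry $p_{t_{i-1}}=\pm z^gc_i$ has degree at least $g$. So the left kernel of $\mathcal T$ is zero, and its rank is $Ng$.

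For general $E$, put $g_0=\min\{g,\lfloor E/(N-m)\rfloor\}$. Lowering the $e_k$ until they sum to $(N-m)g_0$ shows that the first $g_0$ block rows generically have rank $Ng_0$. Each later block row adds at least $m$, through the taps $l=0$ acting on new variables. The rank is thus at least $Ng_0+m(g-g_0)$, which proves \eqref{eq:syl}.

Now arrange the positions of $\mathbb Z_Q$ in the order $\mathcal I_m,\Gamma_m,\mathcal I_{m-1},\Gamma_{m-1},\dots,\mathcal I_1,\Gamma_1$, where $\Gamma_j$ is a gap of length $g_j$. Let column group $j$ consist, for each $k$, of the variables $v_k$ on $\Gamma_j$ and on the last $\min(\ell_j,\ell_k)$ positions of $\mathcal I_j$.

The longest interval comes first, so no output in a gap wraps around the cycle. The rows in the gaps and these column groups therefore form a block triangular matrix. When the taps $l>\min(\ell_j,\ell_k)$ are set to zero, diagonal block $j$ becomes $\mathcal T$ with $g=g_j$ and $E=E_j\triangleq\sum_k\min(\ell_j,\ell_k)$. Generic taps thus satisfy \eqref{eq:syl} in all diagonal blocks at once.

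Choose the $g_j$ proportional to the $E_j$, up to rounding, with total $Q-|\mathcal I|$. Then
\[
\frac\rho Q\ge\min\Big\{N(1-B_S),\ m(1-B_S)+\sum_{j,k}\min(\beta_j,\beta_k)\Big\}-O(1/Q).
\]
Since $\beta_k-\min(\beta_j,\beta_k)=\gamma_{jk}$, the second term equals $\sum_jd_j^S$. Insert this in \eqref{eq:rho} and let $Q\to\infty$. \qed

\end{document}
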